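# Expressive Power of Floating-Point Neural Networks with Unknown Reduction Orders, Rounding Modes, and Activation Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating-point neural networks are known to represent arbitrary floating-point functions once the reduction order, the rounding rule, and the activation implementation have been fixed. The known weights depend on these choices, which are often unavailable to the designer and may change from run to run. We show that a single network can serve all of them. In our model, an adversary chooses the reduction order, the precision and direction of every rounding, and the activation error, separately for every neuron and every input. A network is *portable* if all these executions return exactly the target value. For a class of saturating activations, we prove that every function on a domain has a portable network if and only if the first layer can robustly distinguish every pair of inputs. For Sigmoid, tanh, ReLU, ELU, SeLU, GELU, Swish, and Mish, this gives portable networks of constant depth on wide domains. The implementations may have bounded ulp errors, provided that they saturate exactly and are correctly rounded at three or four points. We also show that exactness at finitely many points alone is insufficient. Finally, we prove that every Boolean circuit acting on floating-point encodings has a portable network of polynomial size. For arbitrary functions, we determine the worst-case number of nonzero parameters up to an absolute constant, and it is the same as on a single known platform.

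## I. Introduction

The universal approximation theorem is the starting point of the theory of neural network expressivity. It states that networks with a continuous non-polynomial activation function approximate every continuous function on a compact set [1], [2]. The theorem concerns real arithmetic, and it does not describe what a network computes when each operation is rounded.

A recent line of work develops a counterpart for floating-point arithmetic. Memorization and approximation by ReLU and Step networks were established in [3]. In [4], networks with general activation functions were shown to represent all floating-point functions on wide domains. Later works treat interval analysis [5], transformers [6], and automatic differentiation [7]. The work closest to ours is that of Park, Hwang, Lee, and Park [8], who ask whether this expressive power survives realistic execution. They prove that for each reduction order, each sufficiently accurate activation implementation, and each target function, some four-layer network represents the target.

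In that theorem the network is chosen after the platform. Its weights are placed along a long path of the given summation tree, they are tuned to the exact outputs of the given activation routine, and they exploit the errors of round-to-nearest addition. Nothing is guaranteed if the same weights run with another tree, a wider accumulator, or another mathematical library. Platforms whose reduction order varies between runs are not covered. Such differences matter, since they can be made to change the output of a network arbitrarily [9], [10]. Moreover, the construction enumerates the domain, so its size is exponential in the length of the input even for simple targets.

Existing approaches to bitwise reproducibility constrain the platform, for example through reproducible or correctly rounded kernels [11]–[13]. We ask whether the weights alone can achieve it. Can one network of reasonable size compute a prescribed function exactly, however it is executed? Such a network cannot rely on any rounding error. It must also recover the last bit of its input through activations whose own last bits are chosen by an adversary.

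### A. Contribution

We answer this question affirmatively. Our execution model includes all reduction orders, all IEEE rounding modes, stochastic rounding, fused multiply-add, wider intermediate formats, and nondeterministic activation errors.

Our first contribution is a characterization (Theorem 3). Under conditions on the activation alone, all functions on a domain have portable networks if and only if the domain is *robustly distinguishable*. This notion adapts the distinguishability of [4], [8]. In contrast to those works, the necessary and the sufficient condition on the domain coincide. For eight standard activations we obtain explicit domains and a constant depth (Theorem 5). If only the sign of the output matters, a bound on the ulp error is the only assumption needed on their implementations.

Our second contribution concerns size. Every Boolean circuit acting on floating-point encodings has a portable network whose size is polynomial in the circuit size, the mantissa length, the number of exponents, and the ulp bound (Theorem 6). Hence the behavior of any network on one platform can be reproduced bit for bit under all executions, with polynomial overhead (Corollary 7). For arbitrary functions on a product domain with $N$ points in dimension $d\ge2$, the optimal number of nonzero parameters is $\Theta(N/d)$, with or without portability (Theorem 8). For comparison, the fixed-order memorization networks of [3] use on the order of $dN$ parameters.

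Our third contribution is a set of limitations (Theorem 9). A ulp bound together with finitely many exact values yields only constant functions on large domains. In particular, the universality of identity and sine networks in [8] does not extend to our model. The input range in Theorem 5 for unbounded activations is also optimal up to a constant factor.

Compared with [8], we use more layers, assume accuracy of the activation on the whole extended real line, and consider only finite target values. We do not model flushing of subnormal numbers to zero, or adders that truncate their operands.

Several ingredients come from other areas. Restoring noisy signals to logic levels goes back to von Neumann [14]; see [15] for analog networks. We treat undetermined signals by three-valued logic, as in metastability-containing circuits [16]. Exact partial sums underlie reproducible summation [11], and bit extraction by repeated doubling is standard in real arithmetic [17]. Translations between Boolean and floating-point networks under a fixed arithmetic appear in [18]. Theorem 8 uses Shannon's synthesis and counting arguments [19].

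## II. Preliminaries

### A. Notations

For a set $S$ of extended real numbers, $S\le a$ means that every element of $S$ is at most $a$, and $S\ge a$ is defined similarly. Powers of two may have negative exponents. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. A *circuit* consists of NOT gates and two-input AND gates, and its size is its number of gates.

### B. Floating-Point Arithmetic

Let $\mathbb F$ be the set of finite IEEE binary floating-point numbers (*floats*) with $p$ mantissa bits and $q$ exponent bits. It includes the subnormal numbers, and we identify the two zeros. Each float has its usual *encoding* by $p+q+1$ bits, where $0$ is encoded by zeros. The exponents range from $e_{\min}=2-2^{q-1}$ to $e_{\max}=2^{q-1}-1$. We assume
$$7\le p\le e_{\max}-5,$$
which holds for bfloat16, float16, float32, and float64.

Let $\omega=2^{e_{\min}-p}$ and $\Omega$ be the smallest and largest positive floats, and put
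$$u=2^{-p},\qquad B=2^{e_{\max}},\qquad T=B/64,\qquad \Lambda=2^{\lfloor (p+1)/2\rfloor}.$$
We often use
$$B\omega=2u,\quad B\ge\max\{2^{15},32/u\},\quad \omega\le u^2/16,\quad 2^p\le\Lambda^2\le2^{p+1},\quad \Lambda+1\le T.$$
We write $\mathrm{ulp}(z)=\max\{\omega,2^{\lfloor\log_2|z|\rfloor-p}\}$, and $\lceil z\rfloor$ denotes rounding to nearest with ties to even.

For $z\in[-\infty,\infty]$, let $\langle z\rangle$ be the smallest closed interval that contains $z$ and has endpoints in $\mathbb F\cup\{\pm\infty\}$. Thus $\langle z\rangle=\{z\}$ for $z\in\mathbb F$. Rounding $z$ in either direction, to $\mathbb F$ or to any format containing $\mathbb F$, gives a point of $\langle z\rangle$.

### C. Evaluations of Floating-Point Summations

Let $w_1,\dots,w_n,b\in\mathbb F$ and $y_1,\dots,y_n\in\mathbb R$. The *terms* of $\sum_iw_iy_i+b$ are the real numbers $w_1y_1,\dots,w_ny_n,b$. An *evaluation* makes the following choices.

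1. It chooses any full binary tree whose leaves are the terms, in any order.
2. It assigns to the leaf of each term $z$ any point of $\langle z\rangle$.
3. It assigns to each inner node any point of $\langle z+z'\rangle$, where $z,z'$ are the values of its children.

The result is the value of the root. The evaluation *fails* if it adds $\infty$ to $-\infty$. Intermediate values need not be floats, so fused operations, wide accumulators, and exact real arithmetic are included. So is every reduction order of [8].

### D. Floating-Point Neural Networks under All Executions

An *activation specification* $\sigma$ assigns to each $t\in[-\infty,\infty]$ a nonempty closed interval $\sigma(t)$ with endpoints in $\mathbb F\cup\{\pm\infty\}$. This interval is the set of outputs that an implementation may return at $t$. An *endpoint of $\sigma$* is a finite endpoint of one of these intervals.

A *$\sigma$ network* is a fully connected network with weights and biases in $\mathbb F$, at least one hidden layer, and an affine output layer. Its number of layers is the number of affine maps.

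An *execution* on $x\in\mathbb F^d$ proceeds layer by layer. Each neuron performs any evaluation of its affine form and obtains a pre-activation $t$. An output neuron returns $t$, and a hidden neuron returns any point of $\sigma(t)$. No consistency is required between neurons or between executions. The execution *fails* if an evaluation fails or a hidden neuron returns $\pm\infty$. The network is *safe* on $\mathcal X\subset\mathbb F^d$ if no execution on a point of $\mathcal X$ fails.

**Definition 1 (Portability).** A network *portably represents* $f:\mathcal X\to\mathbb F^m$ if it is safe on $\mathcal X$ and every execution on every $x\in\mathcal X$ returns $f(x)$. It *portably classifies* $S\subset\mathcal X$ if it is safe on $\mathcal X$ and every execution returns a positive number on $S$ and a negative number on $\mathcal X\setminus S$.

## III. Main Results

We first characterize portable universality (Section III-A) and apply the characterization to practical activations (Section III-B). We then bound the network size (Section III-C) and present the limitations (Section III-D).

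### A. Necessary and Sufficient Condition for Portable Universality

If two inputs can produce the same values in the first layer, the adversary can make all later layers agree as well. This suggests the following definition.

**Definition 2 (Robust distinguishability).** A set $\mathcal X\subset\mathbb F^d$ is *robustly $\sigma$-distinguishable* if, for all distinct $x,x'\in\mathcal X$, some first-layer neuron is safe on $\mathcal X$ and has disjoint sets of possible values at $x$ and at $x'$.

We use two conditions on $\sigma$. The first describes its shape and requires no exact value.

**Condition 1.** There is an integer multiple $\theta\in[-1,1/4]$ of $1/16$ such that the following hold.

1. $\sigma(t)\ge2\theta-1/2$ for all $t$, and $\sigma(t)\le2\max\{t,1\}$ for $t\le B$.
2. $\sigma(t)\le\theta$ for $t\le-T$, $\ \sigma(t)\le5/8$ for $t\le0$, and $\sigma(t)\ge3/4$ for $t\ge4$.
3. Either (a) every endpoint of $\sigma$ lies in $u\mathbb Z$, or (b) $\sigma(t)\le u/16$ for $t\le0$, and $\sigma(t)\ge\tau/4$ whenever $t\ge\tau$ and $\tau\in\{u/2,1/2\}$.

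The second condition is used to produce exact outputs. Call $v$ an *exact value* if $\sigma(t_v)=\{v\}$ for some float $t_v\in[-T,T]$.

**Condition 2.** There is $c\in\mathbb F$ such that $\sigma(t)=\{c\}$ for all $t\le-T$. Moreover, for $A=\{1\}$ or $A=\{\Lambda,\Lambda+1\}$, all elements of $A$ are exact values and one of the following holds.

1. $c=0$.
2. $c\le-1$ and $\sigma(0)=\{0\}$. In addition, for each $a\in A$ one can take $t_a=\mu v-\mu v'$, where $v,v'$ are exact values, $\mu\in[1,T]$ is a power of two, and $\mu v,\mu v'\in\mathbb F$.

**Theorem 3.** *Let $\sigma$ satisfy Condition 1 and let $\mathcal X\subset\mathbb F^d$. The following are equivalent.*

*(a) $\mathcal X$ is robustly $\sigma$-distinguishable.*

*(b) Every subset of $\mathcal X$ is portably classified by a $\sigma$ network.*

*If $\sigma$ also satisfies Condition 2, they are equivalent to the following.*

*(c) For every $m$, every $f:\mathcal X\to\mathbb F^m$ is portably represented by a $\sigma$ network.*

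The proof is in Section VII-A.

### B. Practical Activation Functions with Bounded Ulp Errors

From now on, $\rho$ is one of Sigmoid, tanh, ReLU, ELU, SeLU, GELU, Swish, and Mish, extended to $\pm\infty$ by its limits. We fix $1\le K\le2^{p-3}$. In every format considered, this allows the bound $K=10$ used in [8].

For $\rho\ne\mathrm{Sigmoid}$, let $\sigma_{\rho,K}(t)$ be the smallest interval with endpoints in $\mathbb F\cup\{\pm\infty\}$ that contains $\rho(t)\pm K\,\mathrm{ulp}(\rho(t))$. If $\rho(t)=\infty$, it is $\{\infty\}$. For Sigmoid we allow larger errors: $\sigma_{\rho,K}(t)$ is the smallest interval with endpoints in $u\mathbb Z$ that contains $\rho(t)\pm Ku$. In both cases, every implementation with at most $K$ ulps of error meets the specification.

The *pinned* specification $\sigma^*_{\rho,K}$ agrees with $\sigma_{\rho,K}$ except that
$$\sigma^*_{\rho,K}(t)=\{\lceil\rho(-\infty)\rfloor\}\ \text{ for }t\le-T,\qquad \sigma^*_{\rho,K}(t)=\{\lceil\rho(t)\rfloor\}\ \text{ for }t\in E_\rho .$$
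Here $E_\rho=\{0,\Lambda,\Lambda+1\}$, except for SeLU, where $E_\rho$ consists of four floats given in Section VII-B. In float32, for example, a GELU routine must return $0$ on $[-\infty,-2^{121}]$ and must map each of $0$, $4096$, and $4097$ to itself.

**Lemma 4.** *Both $\sigma_{\rho,K}$ and $\sigma^*_{\rho,K}$ satisfy Condition 1, and $\sigma^*_{\rho,K}$ satisfies Condition 2.*

Let $\kappa$ be the least power of two with $\kappa\ge8(K+2)$, so that $\kappa\le2^{p+1}$. Define
$$X_\rho=\begin{cases}\mathbb F&\text{if }\rho=\tanh,\\ \mathbb F\cap\kappa\omega\mathbb Z&\text{if }\rho=\mathrm{Sigmoid},\\ \{x\in\mathbb F:|x|\le B/(2\kappa)\}&\text{otherwise.}\end{cases}$$
For float32 and $K=10$, the second set contains $0$ and all floats with $|x|\ge2^{-119}$, and the third consists of all floats with $|x|\le2^{119}$.

**Theorem 5.** *Let $d,m\in\mathbb N$. Every subset of $X_\rho^d$ is portably classified by a $\sigma_{\rho,K}$ network. Every $f:X_\rho^d\to\mathbb F^m$ is portably represented by a $\sigma^*_{\rho,K}$ network with $21$ layers.*

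The proofs of Lemma 4 and Theorem 5 are in Sections VII-B and VII-C. We have not optimized the number of layers.

### C. Size of Portable Networks

Let $X'_\rho=X_\rho$, except that for Sigmoid we remove the nonzero floats of magnitude below $\Lambda2^{e_{\min}}$. In float32, this threshold is $2^{-114}$.

**Theorem 6.** *Let $f:(X'_\rho)^d\to\mathbb F^m$. Suppose that a circuit of size $s$ and depth $D$ computes the encoding of $f(x)$ from the encoding of $x$. Then $f$ is portably represented by a $\sigma^*_{\rho,K}$ network of*
$$\text{width }\ O(s)+(d+m)\,2^q(p+q+K)^{O(1)}\quad\text{and depth }\ O(D)+(p+q)^{O(1)}.$$

The factor $2^q$ is the number of exponent fields, which is $256$ in float32. The bound contains no factor $2^p$. The main step of the proof extracts all mantissa bits of the input through inexact activations, without enumerating the possible mantissas (Lemma 17).

**Corollary 7.** *Let $\mathcal N$ be a network with $P$ parameters, executed with round-to-nearest arithmetic, any fixed reduction order, and any activation routine computed by a circuit of size $s$. Suppose that its outputs on $(X'_\rho)^d$ are finite. Then the function it computes there is portably represented by a $\sigma^*_{\rho,K}$ network whose number of parameters is polynomial in $P$, $s$, $p$, $2^q$, and $K$.*

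In the worst case over all targets, portability costs only a constant factor.

**Theorem 8.** *There are absolute constants $c_1,c_2>0$ such that the following hold for $d\ge2$ and $N=|X_\rho|^d$.*

*(a) Every $f:X_\rho^d\to\mathbb F$ is portably represented by a $\sigma^*_{\rho,K}$ network with at most $c_2N/d$ nonzero parameters.*

*(b) Fix round-to-nearest arithmetic, any reduction order, and any activation routine that propagates NaN. Then some $f:X_\rho^d\to\mathbb F$ is computed by no network with fewer than $c_1N/d$ nonzero parameters.*

Part (b) applies in particular to portable networks. The proofs of these three results are in Section VIII.

### D. Limits of Portable Representation

**Theorem 9.**

*(a) Suppose that $E=\{t\in\mathbb R:\sigma(t)\text{ is a single point}\}$ is finite, and let $X\subset\mathbb F$ satisfy $|X|>|E|$. Then $\sigma$ networks portably represent only constant functions on $X$.*

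*(b) If $t\in\sigma(t)$ for all real $t$, then $\sigma$ networks portably represent only restrictions of real affine maps.*

*(c) If $\rho$ is unbounded and $R\ge12\Omega/K$, no subset of $\mathbb F$ containing $0,\omega,R,-R$ is robustly $\sigma^*_{\rho,K}$-distinguishable. For Sigmoid, no subset containing $0$ and $\omega$ is.*

By (a), the saturation requirement cannot be removed from $\sigma^*_{\rho,K}$. Part (a) also applies to a ulp specification of the sine function with finitely many pinned arguments. Together with Theorem 5, it shows that a ulp bound alone suffices for all classification problems but for no nonconstant exact output. The proof is in Section IX.

## IV. Additional Notations and Definitions for Proofs

We write $\sigma(b+\sum_iw_ih_i)$ for a new neuron that reads the neurons $h_i$ of the preceding layer and gives weight zero to all others. We call it *safe* if it never causes a failure on the domain. Since we only add safe neurons, zero weights give zero terms, and constructions can be placed side by side.

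Under Condition 1, all hidden values are at least $-5/2$. A neuron is then safe if its evaluation never fails and its pre-activation is at most $B$.

A *bit* is a safe hidden neuron. In a given execution it is *high* if its value is at least $3/4$ and *low* if its value is at most $5/8$. It may be neither. A bit is *total* if it computes a predicate of the input: in every execution, it is high when the predicate holds and low otherwise. The neurons $\sigma(4)$ and $\sigma(0)$ are constant total bits.

We use two elementary facts about floats.

- **(F1)** If $\delta\ge\omega$ is a power of two, $k\in\mathbb Z$, $|k|\le2^{p+1}$, and $|k\delta|\le\Omega$, then $k\delta\in\mathbb F$.
- **(F2)** Let $\delta_0\in[\omega,1]$ be a power of two. Consecutive elements of $\mathbb F\cap\delta_0\mathbb Z$ have the form $k\delta,(k+1)\delta$, where $\delta\in[\delta_0,Bu]$ is a power of two and $|k|,|k+1|\le2^{p+1}$.

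### A. Activation functions

We have $\mathrm{Sigmoid}(t)=1/(1+e^{-t})$, $\mathrm{ReLU}(t)=\max\{t,0\}$, $\mathrm{Swish}(t)=t\,\mathrm{Sigmoid}(t)$, and $\mathrm{Mish}(t)=t\tanh(\ln(1+e^t))$. Also $\mathrm{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. SeLU equals $\lambda_0t$ for $t\ge0$ and $\lambda_0\alpha_0(e^t-1)$ for $t<0$, with $\lambda_0\approx1.0507$ and $\alpha_0\approx1.6733$. ELU is given by the same formula with both constants equal to $1$.

The following properties follow from these formulas.

- **(A1)** $\rho$ is $2$-Lipschitz and is increasing on $[0,\infty)$. Moreover, $\rho'\ge1/6$ on $(0,1]$, $\rho(4)\ge0.98$, and $\rho(t)\le1.06\max\{t,1\}$.
- **(A2)** Let $\rho\ne\mathrm{Sigmoid}$. Then $\rho(t)\le0$ for $t\le0$. On $[0,1]$, we have $\rho(t)\ge t/2$ and $\rho(t)=\gamma t+O(t^2)$ for a constant $\gamma\in[1/2,2]$. If $\rho$ is unbounded, then $\rho(t)\ge t/2$ for all $t\ge0$.
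- **(A3)** ReLU, GELU, Swish, and Mish are at least $-0.31$ and have $\rho(-\infty)=0$. For tanh, ELU, and SeLU, $\inf\rho=\rho(-\infty)\in[-1.76,-1]$.
- **(A4)** For $t\le-T$, $\ |\rho(t)-\rho(-\infty)|\le2|t|e^t\le\omega/2$. For $t\ge16$, Sigmoid and tanh are within $e^{-t}$ of $1$, while ReLU, ELU, GELU, Swish, and Mish are within $te^{-t}$ of $t$.

## V. Technical Lemmas on Evaluations

**Lemma 10.** *Let $z_1,\dots,z_n$ be the terms of an affine form. Let $s_1,\dots,s_n$ be numbers all of whose subset sums are floats. If $z_i\le s_i$ for all $i$, then no evaluation fails and every result is at most $\sum_is_i$. The same holds with the inequalities reversed. In particular, if all subset sums of the terms are floats, then every evaluation is exact.*

*Proof.* If $z\le s$ and $s\in\mathbb F$, then $\langle z\rangle\le s$. By induction, each node is at most the sum of the $s_i$ over the leaves below it. Hence no node equals $\infty$, and the evaluation cannot fail. The reversed statement is symmetric. ∎

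We always take $s_i=0$ for zero terms, and we check the hypothesis by (F1). The next lemma is the usual forward error bound [20], stated for our model.

**Lemma 11.** *Suppose that at most $k\le1/(4u)$ terms are nonzero and that their absolute values sum to at most $S\le B/4$. Then no evaluation fails, and every result is within $4k(uS+\omega)$ of the exact sum.*

*Proof.* If $z'\in\langle z\rangle$, then $\langle z'\rangle\subset\langle z\rangle$. So adding a subtree of zero terms can be merged with the preceding rounding, and at most $2k$ roundings remain. Put $\Delta=4k(uS+\omega)$. While the earlier errors total at most $\Delta$, the next number to be rounded has magnitude at most $S+\Delta\le B$. Its rounding error is at most $u(S+\Delta)+\omega\le2(uS+\omega)=\Delta/(2k)$. The claim follows by induction. ∎

To produce outputs, we write each float as a sum that is exact in every order. For $A=\{1\}$, a *digit* is a pair $(\pm2^j,1)$ with $\omega\le2^j\le B$. For $A=\{\Lambda,\Lambda+1\}$, a digit is a pair $(\pm2^j,\Lambda)$ with $\omega\le2^j\le B/\Lambda$, or a pair $(\pm2^j,\Lambda+1)$ with $\omega\le2^j<\Lambda\omega$. There are $O(2^q)$ digits.

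**Lemma 12.** *For each $y\in\mathbb F$, there is a set $\mathcal D(y)$ of digits such that the products $wa$, $(w,a)\in\mathcal D(y)$, sum to $y$ and all their subset sums are floats. Membership of a given digit in $\mathcal D(y)$ is computed from the encoding of $y$ by a circuit of size $(p+q)^{O(1)}$.*

*Proof.* By symmetry, let $y\ge0$. For $A=\{1\}$, use the binary expansion of $y$.

Otherwise, let $r\in[0,\Lambda)$ be the residue of the integer $y/\omega$ modulo $\Lambda$. Then
$$y=r\omega(\Lambda+1)+y',\qquad y'\in\Lambda\omega\mathbb Z .$$
Expand $r\omega$ and $|y'|/\Lambda$ in binary, and give the digits of the latter the sign of $y'$. If $r=0$, the products form the binary expansion of $y$.

If $r>0$, then $\delta=\mathrm{ulp}(y)<\Lambda\omega$. So $\delta$ divides $\Lambda\omega$, $y$, and $r\omega$, and hence it divides every product. The positive products total $\max\{y,r\omega(\Lambda+1)\}$, and the negative ones total at least $-r\omega(\Lambda+1)$. Now $y<2^{p+1}\delta$ and $r\omega(\Lambda+1)<\Lambda^2\omega\le2^{p+1}\delta$, so (F1) applies to all subset sums.

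Computing a digit requires only shifts and arithmetic on integers of $O(p+q)$ bits. ∎

## VI. Technical Lemmas on Bits

In this section, $\sigma$ satisfies Condition 1. The first lemma amplifies any gap between endpoints, even a gap of $\omega$.

**Lemma 13.** *Let $h$ be a safe neuron and let $\alpha<\beta$ be endpoints of $\sigma$. Three layers after $h$, there is a bit that is high whenever $h\le\alpha$ and low whenever $h\ge\beta$.*

*In particular, suppose that every possible value of $h$ on a set $S$ of inputs is less than every possible value on a set $S'$. Then there is such a bit that is high on $S$ and low on $S'$.*

*Proof.* We first describe one *step* $(a,a',\tau)$ applied to a safe neuron $g$. Here $a=k\delta$ and $a'=(k+1)\delta$ are floats with $|k|,|k+1|\le2^{p+1}$. The numbers $\delta$ and $\tau\in[u/2,4]$ are powers of two such that $w=\tau/\delta\in[\omega,B/4]$. The step is the neuron $\sigma(wa'-wg)$.

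By Lemma 10, its pre-activation is at least $\tau$ if $g\le a$, and at most $0$ if $g\ge a'$. Its two terms are always at most $B/4$ and $5B/8$, so it is safe.

In case 3(a) of Condition 1, let $\alpha'$ be the successor of $\alpha$ in $\mathbb F\cap u\mathbb Z$, and apply the steps
$$(\alpha,\alpha',4),\qquad(5/8,3/4,4),\qquad(5/8,3/4,4).$$
In case 3(b), let $\alpha'$ be the successor of $\alpha$ in $\mathbb F$, and apply
$$(\alpha,\alpha',u/2),\qquad(u/16,u/8,1/2),\qquad(1/16,1/8,4).$$
In both cases $\alpha'\le\beta$. The weights are admissible by (F2), since $u/(2\omega)=B/4$, $8/u\le B/4$, and $1/(2B)\ge\omega$. By Condition 1, the two output ranges of each step lie on opposite sides of the thresholds of the next step. Each step reverses the order, so the last neuron is as claimed.

For the last assertion, use a constant bit if $S$ or $S'$ is empty. Otherwise, the possible values on each set form a finite union of intervals $\sigma(t)$. So the largest value on $S$ and the smallest value on $S'$ are endpoints of $\sigma$. ∎

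**Lemma 14.** *Let $g,g_1,g_2$ be bits in one layer. Two layers later, there are bits $\mathrm{NOT}(g)$ and $\mathrm{AND}(g_1,g_2)$ with the following properties in every execution.*

- *$\mathrm{NOT}(g)$ is low if $g$ is high, and high if $g$ is low.*
- *$\mathrm{AND}(g_1,g_2)$ is high if both arguments are high. It is low if one argument is low, whatever the value of the other.*

*Proof.* All bounds below follow from Lemma 10.

The neuron $\bar g=\sigma(24-32g)$ exchanges high and low. Its pre-activation is at most $104$, so $\bar g\le208$. The neuron $\sigma(32\bar g-20)$ preserves high and low, and its pre-activation is at most $B$. This gives NOT.

For AND, put
$$g_i'=\sigma(11T-16Tg_i).\tag{1}$$
The pre-activation is at most $-T$ if $g_i$ is high, at least $T$ if $g_i$ is low, and always at most $51T\le B$. So $g'_i\le\theta$ in the first case and $g_i'\ge3/4$ in the second. Now take
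$$\sigma(32\theta+4-16g_1'-16g_2').$$
If both $g_i$ are high, the pre-activation is at least $4$. If one is low, the three terms are bounded above by the integers $32\theta+4$, $-12$, and $8-32\theta$, whose sum is $0$. The pre-activation is always at most $20-32\theta\le52$. ∎

We obtain OR by De Morgan's law. It is high if one argument is high, and low if both are low. The gate $\mathrm{AND}(g,g)$ delays a bit by two layers, and we use it without mention to align layers.

**Lemma 15.** *Suppose that $\sigma$ also satisfies Condition 2.*

*(a) Let $g$ be a total bit and let $a\in A$. Four layers after $g$, there is a safe neuron that equals $a$ when $g$ is high and $0$ when $g$ is low.*

*(b) The NOR of any number of total bits in one layer is a total bit five layers later.*

*(c) Let $f:\mathcal X\to\mathbb F^m$. Suppose that one layer contains total bits for all predicates "$(w,a)\in\mathcal D(f(x)_i)$". Then five more layers, including the output layer, portably represent $f$.*

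*Proof.* (a) Define $g'$ from $g$ as in (1). It equals $c$ if $g$ is high, and it is at least $3/4$ if $g$ is low.

If $c=0$, use $\sigma(t_a-4Tg')$. Its pre-activation is exactly $t_a$ in the first case and at most $-2T$ in the second. Delaying $g$ beforehand gives four layers in total.

If $c\le-1$, write $t_a=\mu v-\mu v'$ and use the neurons in the following table. Each entry follows from the earlier rows, Lemma 10, and Condition 2.

| neuron | $g$ high | $g$ low |
|---|---|---|
| $g''=\sigma(Tc-Tg')$ | $0$ | $c$ |
| $g_v=\sigma(t_v+2Tg'')$ | $v$ | $c$ |
| $g_{v'}=\sigma(t_{v'}+2Tg'')$ | $v'$ | $c$ |
| $\sigma(\mu g_v-\mu g_{v'})$ | $a$ | $0$ |

(b) By (a), convert the bits into neurons $s_i\in\{0,a\}$, where $a\ge1$. The neuron $\sigma(4-4\sum_is_i)$ has pre-activation $4$ if all $s_i$ vanish. Otherwise, bound one nonzero product by $-4$ and all other products by $0$. Lemma 10 then bounds the pre-activation by $0$.

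(c) By (a), convert the bit of each digit $(w,a)$ into a neuron with values in $\{0,a\}$. Give it weight $w$ in the $i$-th output, and use bias zero. By Lemmas 12 and 10, every evaluation returns $f(x)_i$. ∎

## VII. Proofs of Theorems and Lemmas on Portable Universality

### A. Proof of Theorem 3

(b)⇒(a). Let $x\ne x'$, and take a network that portably classifies $\{x\}$. Its first-layer neurons are safe. Suppose that each of them has a common possible value at $x$ and $x'$. The adversary can choose these values simultaneously and continue both executions identically, which is a contradiction.

(a)⇒(b). Put into the first layer one distinguishing neuron for each pair of inputs. In an execution on $x$, this layer has pre-activations $t_1,\dots,t_n$. Call $\prod_i\sigma(t_i)$ a *box of $x$*. There are finitely many boxes, and the vector of first-layer values always lies in a box of the input.

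If $Q$ and $Q'$ are boxes of distinct inputs, their sides in some coordinate are disjoint intervals. By Lemma 13, followed by NOT if necessary, there is a bit $g_{Q,Q'}$ that is high whenever the first-layer vector lies in $Q$ and low whenever it lies in $Q'$.

For $\emptyset\ne S\subsetneq\mathcal X$, use Lemma 14 to build
$$g_S=\bigvee_Q\ \bigwedge_{Q'}g_{Q,Q'},$$
where $Q$ ranges over the boxes of points in $S$, and $Q'$ over the boxes of points outside $S$. On an input in $S$, the first-layer vector lies in some $Q$, so that conjunction is high. On any other input it lies in some $Q'$, so every conjunction has a low argument. Hence $g_S$ is a total bit for $S$. For $S=\emptyset$ or $S=\mathcal X$, use a constant bit.

With $\bar g_S=\sigma(24-32g_S)$, the output $11-16\bar g_S$ is at least $1$ on $S$ and at most $-1$ elsewhere.

(a)⇒(c). Build $g_S$ for each of the sets $\{x:(w,a)\in\mathcal D(f(x)_i)\}$. These bits lie in even layers, so they can be delayed to a common layer. Apply Lemma 15(c).

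(c)⇒(b). Represent a function with values $\pm1$. ∎

### B. Proof of Lemma 4

**Condition 1.** Let $\sigma=\sigma_{\rho,K}$, and first let $\rho\ne\mathrm{Sigmoid}$. If $\rho$ is unbounded and $t>B$, then $\sigma(t)\ge B/4$, which gives all bounds needed at such $t$. For all other $t$, moving the ends of the interval outward to floats adds at most $2\,\mathrm{ulp}(\rho(t))$. Since $(K+2)u\le9/64<1/7$, every $v\in\sigma(t)$ satisfies
$$|v-\rho(t)|\le(K+2)\max\{u|\rho(t)|,\omega\}\le\tfrac17\max\{|\rho(t)|,u/16\}.\tag{2}$$

By (2), (A1), and (A2), we obtain the following bounds.

- $\sigma(t)\le u/112$ for $t\le0$.
- $\sigma(t)\ge3\tau/7$ for $t\ge\tau\in\{u/2,1/2\}$.
- $\sigma(t)\ge0.84$ for $t\ge4$.
- $\sigma(t)\le2\max\{t,1\}$ for $t\le B$.

It remains to choose $\theta$, using (A3) and (A4). For ReLU, GELU, Swish, and Mish, take $\theta=1/16$; then $\sigma\ge-0.36>2\theta-1/2$. For tanh, ELU, and SeLU, take $\theta=-13/16$; then $\sigma\ge-2.02>2\theta-1/2$, and $\sigma(t)\le-0.85$ for $t\le-T$.

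For Sigmoid, case 3(a) holds and $Ku\le1/8$. Hence $-1/8\le\sigma\le9/8$. Moreover, $\sigma(t)\le1/8+u$ for $t\le-T$, $\ \sigma(t)\le5/8$ for $t\le0$, and $\sigma(t)\ge3/4$ for $t\ge4$. Take $\theta=3/16$.

By (A4), $\sigma^*_{\rho,K}(t)\subset\sigma_{\rho,K}(t)$ for all $t$. The pinned values of Sigmoid are $0$, $1/2$, and $1$, which lie in $u\mathbb Z$. So $\sigma^*_{\rho,K}$ also satisfies Condition 1.

**Condition 2.** Since $\Lambda\ge p+2$, we have $e^{-\Lambda}<u/4$. By (A4), the rounded value at $t\in\{\Lambda,\Lambda+1\}$ is $1$ for Sigmoid and tanh, and is $t$ for ReLU, ELU, GELU, Swish, and Mish. This settles the following cases.

- Sigmoid: $c=0$ and $A=\{1\}$.
- ReLU, GELU, Swish, and Mish: $c=0$ and $A=\{\Lambda,\Lambda+1\}$.
- ELU: $c=-1$, $A=\{\Lambda,\Lambda+1\}$, and $t_a=a-0$.
- tanh: $c=-1$, $A=\{1\}$, and $t_1=\Lambda\cdot1-\Lambda\cdot0$.

For SeLU, we have $c\le-1$. As $t$ runs through the floats in $[1/2,1]$, the number $\lambda_0t$ moves in steps of $\lambda_0u/2<3u/4$. So there are such floats $r_1,r_2$ with
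$$\lambda_0r_1\in(1-u/4,\ 1+u/2),\qquad\lambda_0r_2\in(r_1-u/4,\ r_1+3u/4).$$
Define $E_\rho=\{0,r_1,r_2,r_1u/2\}$. The rounded values at these points are $0$, $1$, some $v\in\{r_1,r_1+u/2\}$, and $u/2$. Thus $t_1=r_1=v-v'$ for an exact value $v'\in\{0,u/2\}$, and we take $A=\{1\}$. ∎

### C. Proof of Theorem 5

**Lemma 16.** *Let $\sigma$ be $\sigma_{\rho,K}$ or $\sigma^*_{\rho,K}$, and let $a<a'$ be consecutive elements of $X_\rho$. There is a first-layer neuron, safe on $X_\rho$, all of whose values for $x\le a$ are less than all of its values for $x\ge a'$. Consequently, layer $4$ can contain a total bit for "$x\le a$".*

*Proof.* We use $\sigma(wx-wa)$, where $w$ is a power of two and $wa,wa'\in\mathbb F$. By Lemma 10, the evaluation never fails. The pre-activation is at most $0$ for $x\le a$, and at least $\tau=w(a'-a)$ for $x\ge a'$. For bounded $\rho$, the neuron is therefore safe.

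For unbounded $\rho$, take $w=\kappa$. Both terms are at most $B/2$, so the neuron is safe. For tanh, take $w=\kappa$ if $|a|\le1$, and $w=1$ otherwise. In all these cases $\tau\ge\kappa\omega$, where for $w=1$ we use $\kappa\omega\le u$. By (2), $\sigma(t)\le(K+2)\omega$ for $t\le0$. For $t\ge\kappa\omega$, we have $\rho(t)\ge4(K+2)\omega$, and hence $\sigma(t)\ge3(K+2)\omega$.

For Sigmoid, take $w=2\kappa u/(a'-a)$. By (F2), $w\in[\omega,B]$ and $wa,wa'\in\mathbb F$. Also $\tau=2\kappa u\le4$. If $\tau=4$, Condition 1 separates the values. Otherwise $\tau\le2$, and concavity gives
$$\rho(\tau)-\rho(0)\ge\tau/6>2(K+1)u.$$
This suffices, since each activation error is at most $(K+1)u$.

The last assertion follows from Lemma 13. ∎

By Lemma 16, $X_\rho^d$ is robustly distinguishable. The first claim of Theorem 5 follows from Lemma 4 and Theorem 3.

For the second claim, place all bits "$x_i\le a$" in layer $4$. Place their copies and negations in layer $6$. For each $z\in X_\rho^d$, the predicate "$x=z$" is a NOR of such bits, so Lemma 15(b) computes it in layer $11$. Any predicate of $x$ is the NOR of the predicates "$x=z$" over the points $z$ where it is false, so it can be computed in layer $16$. Lemma 15(c) completes the network in layer $21$. ∎

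## VIII. Proofs of Theorems and Lemmas on Network Size

Throughout this section, $\sigma=\sigma^*_{\rho,K}$.

### A. Reading the encoding of the input

For $d=1$, the first $16$ layers above compute any prescribed $p+q+1$ predicates of $x\in X_\rho$ as total bits. They have width $O(|X_\rho|)$ and $O(|X_\rho|(p+q))$ nonzero parameters. We call this the *table decoder*. The next lemma removes its exponential dependence on $p$.

**Lemma 17.** *The bits of the encoding of $x\in X'_\rho$ can be computed as total bits by $O(p)$ safe layers of width $2^q(p+q+K)^{O(1)}$.*

*Proof.* We divide the floats into windows so short that, after rescaling, the spacing inside a window exceeds the activation error. We then extract the position of $x$ in its window by repeated doubling. Each doubling doubles the accumulated error, but it also doubles the distance to the next decision threshold.

Let $C\ge1$ be an absolute constant large enough for (3) and (4) below. Put $\varepsilon=CKp^4u$, and let $M$ be the least power of two with $M\ge256CKp^4$. If $2^p<M^2$, then $|X_\rho|\le2M^22^q$, and the table decoder suffices. So assume $2^p\ge M^2$, and put $n=p-\log_2M$. Then
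$$2^{-n}=Mu,\qquad\varepsilon\le2^{-n}/256 .$$

**Step 1: passing a real number through one layer.** Let $Z$ be an affine form with real coefficients in the neurons of some layer. A *relay* of $Z$ is a group of neurons in the next layer, together with an affine form $R'$ in these neurons called its *readout*. The symbols $Z$ and $R'$ also denote the exact real values of these forms in an execution.

- For $\rho\ne\mathrm{Sigmoid}$, put $\eta=u$. The relay is the neuron $y_0=\sigma(uZ)$, with readout $R'=y_0/(\gamma u)$, where $\gamma$ is from (A2).
- For Sigmoid, put $\eta=1$ and fix a power of two $\nu\in[1/(2p),1/p]$. The relay consists of the neurons $y_j=\sigma(Z-j\nu)$ for integers $j$ with $|j\nu|\le2p$, with readout $R'=\nu\sum_j(y_j-1/2)$.

The coefficients of each pre-activation are rounded to the nearest floats. We only relay the forms
$$1-2^{-n-1}-R,\qquad1-R,\qquad2-2R-s/a.$$
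Here $R$ is the readout of a relay or of Step 2, $a=\min A$, and $s$ is a neuron with values in $\{0,a\}$. We claim that, in every execution,
$$Z\in[0,1]\quad\Longrightarrow\quad|R'-Z|\le\varepsilon\ \text{ and }\ |y_0-\rho(\eta Z)|\le\eta\varepsilon.\tag{3}$$

Let $\rho\ne\mathrm{Sigmoid}$. The pre-activation has at most three nonzero terms, and each is $O(u)$ when $Z\in[0,1]$. Only the weight coming from $R$ needs rounding. Its magnitude lies in $[1/2,B/8]$ (see also Step 2), so its relative error is at most $u$. By Lemma 11, the pre-activation is $uZ+O(u^2)$. By (2), (A1), and (A2),
$$y_0=\rho(uZ)+O(Ku^2)=\gamma uZ+O(Ku^2).$$
This gives (3).

Let $\rho=\mathrm{Sigmoid}$. Each pre-activation has $O(p^2)$ nonzero terms of total magnitude $O(p)$, and only its bias may need rounding. By Lemma 11, $y_j=\rho(Z-j\nu)+O((p^3+K)u)$. The weights of $R'$ total $O(p)$. So it suffices to prove
$$\nu\sum_{|j\nu|\le2p}\big(\rho(z-j\nu)-\tfrac12\big)=z+O(u)\qquad(0\le z\le1).$$
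The Fourier transform of the logistic density $\rho'$ is $\pi\xi/\sinh(\pi\xi)$. Poisson summation gives
$$\nu\sum_{j\in\mathbb Z}\rho'(z-j\nu)=1+\sum_{k\ne0}\frac{2\pi^2k/\nu}{\sinh(2\pi^2k/\nu)}\,e^{2\pi\mathrm ikz/\nu}=1+O(e^{-\pi^2p}).$$
Since $\rho'(t)\le e^{-|t|}$, the terms with $|j\nu|>2p$ contribute $O(e^{-2p})$. Drop these terms and integrate from $0$ to $z$. The required sum vanishes at $z=0$ because $\rho-1/2$ is odd. This proves (3).

**Step 2: windows.** A *window* is a set of $2^n$ nonnegative floats whose encodings differ only in the last $n$ bits. There are at most $M2^q$ windows. Each has the form
$$\{x_0+i\delta:0\le i<2^n\},$$
where $\delta\in[\omega,Bu]$ is a power of two and $x_0/(2^n\delta)$ is an integer in $[0,2M)$. The last $n$ bits of the encoding are the binary digits of $i$.

Fix a window. Let $W$ be its intersection with $X'_\rho\setminus\{0\}$, and assume $W\ne\emptyset$. By Lemmas 16 and 14, layer $8$ can contain a total bit for "$x\in W$". We construct safe first-layer neurons with a readout $R$ such that
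$$|R-i2^{-n}|\le2^{-n-2}+\varepsilon\qquad\text{for }x=x_0+i\delta\in W.\tag{4}$$

Let $\rho\ne\mathrm{Sigmoid}$. Put $\lambda=\min\{\kappa,u2^{-n}/\delta\}$, which is a power of two with $\lambda\ge2^{-n}/B\ge\omega$. Since $u2^{-n}=Mu^2\ge\kappa\omega$, we have $\kappa\omega\le\lambda\delta\le u2^{-n}$. Use
$$y=\sigma(\lambda x-\lambda x_0),\qquad R=\frac{2^{-n}y}{\gamma\lambda\delta}.$$
An evaluation with only one nonzero product cannot fail. For unbounded $\rho$, both terms are at most $B/2$. So the neuron is safe.

For $x\in W$, the pre-activation is exactly $t=i\lambda\delta\le u$, by (F1) and Lemma 10. By (2) and (A2), $|y-\gamma t|\le(K+2)\omega+O(Kut)$. Hence
$$|R-i2^{-n}|\le2^{-n}\,\frac{2(K+2)}{\kappa}+O(Ku),$$
which gives (4). The weight of $y$ in the next relay has magnitude $u2^{-n}/(\gamma\lambda\delta)\in[1/2,B/8]$, as used in Step 1.

Let $\rho=\mathrm{Sigmoid}$. By the definition of $X'_\rho$, we have $\delta\ge\Lambda\omega\ge M\omega$. So $\lambda=1/(2^n\delta)$ is a float. Use the neurons
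$$y_j=\sigma\big(\lambda x-(\lambda x_0+j\nu)\big),\qquad|j\nu|\le2p,$$
with the readout of a relay. They are safe because $\sigma$ is bounded and only one product is nonzero. Each bias is a multiple of $\nu$ of magnitude at most $2M+2p$, so it is a float by (F1).

For $x\in W$, the product $\lambda x$ is a float as well. Thus the pre-activation lies in $\langle i2^{-n}-j\nu\rangle$ and has error $O(pu)$. The calculation of Step 1 gives (4).

**Step 3: extracting the digits.** For $x\in W$, define
$$z_0=(i+\tfrac12)2^{-n},\qquad i_k=\mathbb 1[z_k>\tfrac12],\qquad z_{k+1}=2z_k-i_k .$$
Then $i_0,\dots,i_{n-1}$ are the binary digits of $i$, starting from the most significant one. For $k<n$, the number $z_k\in(0,1)$ is an odd multiple of $2^{k-n-1}$. Its distance from $\{0,1/2,1\}$ is therefore at least $2^{k-n-1}$.

We say that a relay *holds $z$ with error $e$* if its form and its readout are within $e$ of $z$ in all executions on $W$. Define $e_0=2^{-n-2}+3\varepsilon$ and $e_{k+1}=2e_k+23\varepsilon$. Then
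$$e_k+23\varepsilon=2^k(2^{-n-2}+26\varepsilon)\le\tfrac38\,2^{k-n}.\tag{5}$$
We construct, by induction on $k<n$, a relay in layer $\ell_k=3+12k$ that holds $z_k$ with error $e_k$. By (5), every form relayed below lies in $[0,1]$ on $W$, so (3) always applies.

Relay $1-2^{-n-1}-R$ in layer $2$, and then $1-R$ in layer $3$. By (4) and (3), this settles $k=0$.

Suppose that the relay in layer $\ell_k$ is given. By (5), its form is at most $1/2-2^{-n-3}$ if $i_k=0$, and at least $1/2+2^{-n-3}$ if $i_k=1$. By (A1) and (3), the values of its neuron $y_0$ in the two cases are separated by at least
$$\eta\,(2^{-n}/24-2\varepsilon)>0.$$
Apply Lemma 13, then NOT, and then AND with the bit for "$x\in W$". In layer $\ell_k+7$, we obtain a bit for "$x\in W$ and $i_k=1$". This bit is total, because outside $W$ one argument of the AND gate is low. By Lemma 15(a), layer $\ell_k+11$ contains a neuron $s$ that equals $ai_k$ on $W$ and $0$ elsewhere.

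If $k+1<n$, relay $1-R$ in each of the layers $\ell_k+1,\dots,\ell_k+11$. The last of these relays holds $1-z_k$ with error $e_k+11\varepsilon$. In layer $\ell_k+12$, relay $2-2R-s/a$. This relay holds $z_{k+1}$ with error $2(e_k+11\varepsilon)+\varepsilon=e_{k+1}$, which completes the induction.

**Step 4: safety and assembly.** The relays must also be safe outside $W$. For Sigmoid, the bounds on the number and magnitude of the terms hold on all inputs, so Lemma 11 applies. For the other activations, the bias is at most $2u$, and the term containing $s$ is nonpositive. The remaining term is $-wy$ with $0<w\le B/8$ and $y\ge-5/2$. By Lemma 10, the pre-activation is at most $B$. All other neurons are safe by Lemmas 13–16.

Run this construction in parallel for all windows, both for $x$ and for $-x$. Each bit of the encoding is an OR of membership bits or of digit bits, and all of these are low at $x=0$. Lemma 15(b) and a NOT gate compute each OR. The depth is $O(p)$ and the width is $O(M2^qp^2)$. ∎

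### B. Proofs of Theorem 6 and Corollary 7

Apply Lemma 17 to each input coordinate. Simulate the given circuit level by level using Lemma 14, carrying all earlier values forward. This takes $O(D)$ layers of width $O(s+d(p+q))$. In the same way, simulate the $O(m2^q)$ circuits of Lemma 12 on the result. Lemma 15(c) completes the proof of Theorem 6.

Each floating-point addition or multiplication is computed by a circuit of size $(p+q)^{O(1)}$. So the function in Corollary 7 has a circuit of size $P\,(s+(p+q)^{O(1)})$, and Theorem 6 applies. ∎

### C. Proof of Theorem 8

(a) The set $X_\rho$ contains all floats with $|x|<2$ or all floats with $|x|\ge1$. Hence $|X_\rho|\ge|\mathbb F|/2$, and $n=\lceil\log_2N\rceil=\Theta(d(p+q))$. Since $d\ge2$, we also have $2^q\le|X_\rho|\le2^{n/2}$.

Use table decoders to compute the rank of each $x_i$ in $X_\rho$. A circuit of size $n^{O(1)}$ combines these ranks into the $n$-bit rank of $x$ in $X_\rho^d$. Each of the $p+q+1$ bits of the encoding of $f(x)$ is a Boolean function of these $n$ bits.

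Let $k=\lfloor\log_2(n/2)\rfloor$. Compute all $2^{2^k}\le2^{n/2}$ Boolean functions of the first $k$ bits, using $n^{O(1)}$ gates for each. For each output bit, a complete binary tree of two-way selectors, controlled by the other $n-k$ bits, picks the correct function. This tree is layered and has $O(2^{n-k})=O(2^n/n)$ gates. Finish with Lemmas 12 and 15(c).

Each gate or delay costs $O(1)$ nonzero parameters. The trees therefore cost $O((p+q)2^n/n)=O(N/d)$. Everything else, including the decoders, the delays, and the output stage, costs $2^{n/2}n^{O(1)}=O(2^n/n)$.

(b) Consider a network with at most $P$ nonzero parameters, where $1\le P\le N$, whose outputs on the domain are finite. No zero weight multiplies a non-finite value, since the resulting NaN would reach the output. So all terms with zero weight can be deleted.

At most $P+1$ neurons are connected to the output through nonzero weights. The function is determined by their biases and their induced summation trees, whose leaves are labeled by a weight and a source. This description has
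$$O\big(P\log((P+d)|\mathbb F|)\big)=O(Pd\log|\mathbb F|)$$
bits. There are $|\mathbb F|^N$ functions, so representing all of them requires $P\ge c_1N/d$. ∎

## IX. Proof of Theorem 9

We use the fact that exact evaluation is always permitted.

(a) Consider a network that portably represents a function on $X$. Call a neuron *live* if it is an output neuron or is joined to one by a path of nonzero weights. We claim that no live hidden neuron ever has a real pre-activation outside $E$.

Otherwise, choose such a neuron in the last possible layer, and an execution in which this happens. Let its value vary over a nondegenerate interval, keep the rest of its layer fixed, and evaluate the next layer exactly. The pre-activation of a live successor then sweeps a nondegenerate real interval. If this successor is an output neuron, portability is violated. If it is hidden, its pre-activation leaves the finite set $E$, contrary to the choice of the layer. This proves the claim.

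Thus each live first-layer neuron satisfies $wx+b\in E$ for all $x\in X$. Since $|X|>|E|$, we have $w=0$. All live neurons can therefore be executed identically on all inputs, and the function is constant.

(b) Evaluate all sums exactly, and let each hidden neuron return its pre-activation. This execution computes a real affine map.

(c) Write $\sigma=\sigma^*_{\rho,K}$. Let $\sigma(wx+b)$ be safe on the set in question, and put $t=b$ and $t'=b+w\omega$. These are the exact pre-activations at $0$ and $\omega$. It suffices to show that $\sigma(t)\cap\sigma(t')\ne\emptyset$.

If $\rho$ is unbounded, safety at $\pm R$ and (A2) give $|w|R+b\le2\Omega$. Hence $|w|\le3\Omega/R\le K/4$, and $|\rho(t)-\rho(t')|\le K\omega/2$. Sigmoid is $1/4$-Lipschitz, so for it $|\rho(t)-\rho(t')|\le\Omega\omega/4=u-u^2/2$.

If both arguments are pinned, they are so close that they coincide or both lie in $(-\infty,-T]$. In that case $\sigma(t)=\sigma(t')$.

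Otherwise, by symmetry, let $t'$ be unpinned. Put $r=\rho(t)$ if $t>-T$, and $r=\rho(-\infty)$ otherwise. Then $\lceil r\rfloor\in\sigma(t)$. By (A4), $|r-\rho(t')|$ is at most $K\omega$ in the unbounded case and at most $Ku$ for Sigmoid. So $\sigma(t')$ contains $r$. Since its endpoints are floats, it also contains $\lceil r\rfloor$. ∎
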